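\documentclass[12pt, hidelinks]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\Expect}{\mathop{\bf E{}}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\kstar}{k^{\star}}
\newcommand{\Fb}{\bar F}
\newcommand{\ip}[2]{\langle #1, #2\rangle}

\title{Entry into Intent-Based Markets\\ with Heterogeneous Solvers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an intent market, solvers pay to enter a Dutch auction for a user's order.
For the symmetric equilibrium of $n$ identical solvers, Chitra, Kulkarni, Pai
and Diamandis bounded the number of entrants by $O(n^{1/2})$ for exponential
prices and by $O(n^{1/3})$ for uniform prices. We give each solver its own price
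and cost distributions, so that revenue equivalence no longer applies, and we
treat all equilibria. Prices are independent, private, learned after entry, and
have uniformly bounded means. Entry costs are independent and private, with
densities bounded above and below near zero. We prove that the entry
probabilities $q$ of every equilibrium satisfy
$\sum_i (q_i-\hat q_i)^2\le K\sum_i \hat q_i^3$, where $\hat q$ solves an
explicit convex problem and $K$ depends only on the assumed bounds. The exponent
$3$ is optimal. For identical solvers whose cost density is continuous at zero,
this determines the number of entrants to first order for every price
distribution with positive finite mean. Heterogeneity can change the growth
rate: evenly spread handicaps reduce the uniform rate to $\Theta(n^{1/4})$. We
end by finding the entry rate of identical solvers who anticipate congestive
effort, for quadratic effort costs, power-law congestion and a class of price
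distributions that includes the uniform and the exponential.
\end{abstract}

\section{Introduction}

A growing part of decentralized trading is delegated. The user signs an
\emph{intent}, which describes the desired outcome of a trade, and firms called
\emph{solvers} compete for the right to deliver it. In protocols such as UniswapX
the competition is a Dutch auction, with a public on-chain price as the fallback.
What the user gains over that price depends on which solvers find it worthwhile
to take part.

\paragraph{Entry into intent markets.}
Chitra, Kulkarni, Pai and Diamandis~\cite{CKPD24} modeled this decision. Each of
$n$ identical solvers has a private entry cost, and entrants draw the prices at
which they can fill the order. In the symmetric equilibrium, they found that the
expected number $\kstar$ of entrants is $O(n^{1/2})$ for exponential prices and
$O(n^{1/3})$ for uniform prices, while everyone enters for Pareto prices with
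infinite mean. They left the rates for other distributions open. They also
studied costly, congestive effort for a given number of entrants, and raised
heterogeneous agents as a direction for future work.

\paragraph{Heterogeneity in practice.}
Actual solvers are far from identical. Some route orders through public pools,
while others fill them from private inventory. Yuminaga, Chen and
Sui~\cite{YCS25} report that two market makers handle over $90\%$ of UniswapX
volume, and Zhang~\cite{Zha26} finds that a change to CoW Protocol's rewards
moved concentration in opposite directions for small and large orders. Such
differences are hard to accommodate in the model. The analysis of~\cite{CKPD24}
computes profits by revenue equivalence, which fails in a Dutch auction once
bidders differ~\cite{MR00}.

\paragraph{Auctions with entry.}
Levin and Smith~\cite{LS94} showed that free entry into a symmetric private value
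auction solves a planner's problem. Moreno and Wooders~\cite{MW11} treated private
entry costs, including the large-market limit, for ex ante identical bidders.
Esp\'in-S\'anchez, Parra and Wang~\cite{EPW23} give conditions for uniqueness in
entry games with heterogeneous firms. For symmetric competitors, extreme value
theory describes how margins shrink with their number~\cite{GLL16,BW23}.
Investment before a symmetric auction is studied by Tan~\cite{Tan92} and by Quint
and Kojima~\cite{QK26}.

\paragraph{Large asymmetric auctions.}
With an exogenous set of bidders, revenue equivalence is restored in the limit
under suitable assumptions~\cite{BJ02,FGG18}, and there are welfare guarantees
for first price auctions with large supply~\cite{HSV26}. Entry is governed by
individual profits, which typically vanish as the market grows, so we need to
control those profits in relative terms. We know of no earlier result that does
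this for arbitrary asymmetric price distributions with endogenous entry.

\paragraph{This paper.}
We give each solver an arbitrary price distribution and its own cost
distribution. We require independence, uniformly bounded mean prices, and cost
densities bounded above and below near zero. Our results hold for every
equilibrium, including mixed and asymmetric ones.

First, one convex problem predicts entry (Theorem~\ref{thm:main}). If $\hat q$
is its solution, then the equilibrium entry probabilities satisfy
\[
\sum_{i=1}^n (q_i-\hat q_i)^2\le K\sum_{i=1}^n \hat q_i^3,
\]
where $K$ depends neither on $n$ nor on the shapes of the price distributions.
The same problem predicts the solvers' profits and the user's price. An example
shows that the bound is tight up to the constant.

Second, we compute the size of the market. For identical solvers whose cost
density is continuous at zero, we find $\kstar$ up to a factor $1+o(1)$ for every
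price distribution with positive finite mean (Corollary~\ref{cor:iid}). It is
always $o(n)$, and it varies regularly with exponent $1/(2-\xi)$ exactly when
prices have tail index $\xi<1$. The two upper bounds of~\cite{CKPD24} become the
cases $\xi=0$ and $\xi=-1$, now with exact constants. These exponents need not
survive heterogeneity: evenly spread handicaps, of any fixed size, turn the
uniform rate into $\Theta(n^{1/4})$ (Corollary~\ref{cor:handicap}).

Third, we join the entry and effort stages for identical solvers, with quadratic
effort costs, power-law congestion and a regular price tail
(Theorem~\ref{thm:effort}). For uniform prices, the entry exponent first rises
and then falls as congestion becomes more severe.

\section{An auction model with unequal solvers}\label{sec:model}

A user sells one unit of a token, and there are $n$ potential solvers. We measure
prices and bids as improvements over the public quote, and count a price below
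the quote as zero. Solver $i$ privately observes an entry cost with CDF $C_i$ and
decides whether to pay it. If it does, it privately learns a price $p_i\ge0$ with
CDF $F_i$, tail $\Fb_i=1-F_i$ and mean $\mu_i$. It then bids $b\ge0$ or abstains,
without seeing who else has entered. The highest bidder wins and earns $p_i-b$,
with ties broken uniformly. All costs and prices are independent. This first
price auction is the strategic form of the Dutch auction, and the timing is that
of the threshold equation~(1) of~\cite{CKPD24}.

\paragraph{Assumptions.}
We fix $L\ge1$ and assume the following for every $i$.
\begin{itemize}
\item[(A)] The mean price satisfies $\mu_i\le L$. The CDF $C_i$ is continuous,
$C_i(0)=0$, and $C_i$ has a density with values in $[1/L,L]$ on the interval
$[0,1/L]$.
\end{itemize}
Prices may have atoms, gaps, unbounded supports or different supports. From (A),
for $\tau\ge0$ and $w\in[0,1]$,
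\begin{equation}\label{eq:cost}
\frac{\min(\tau,1/L)}{L}\le C_i(\tau)\le L\min(\tau,1/L),
\qquad C_i(w\tau)\ge \frac{w\,C_i(\tau)}{L^2}.
\end{equation}
By an equilibrium we mean any Bayes--Nash equilibrium.
Appendix~\ref{app:existence} shows that one exists if $C_i(\mu_i)<1$ for all $i$,
and also, for large $n$, in each of our applications.

\subsection{Dutch auctions without revenue equivalence}

Fix an equilibrium. Let $B_i$ be solver $i$'s bid, set to $0$ if it stays out or
abstains, and let $G_i$ be the CDF of $B_i$. The user gains $B=\max_i B_i$, which
has CDF $G=\prod_i G_i$. We write $G_{-i}=\prod_{j\ne i}G_j$.

\paragraph{Interim profits.}
A bid of $b$ wins with probability between $G_{-i}(b)/n$ and $G_{-i}(b)$, and any
higher bid wins with probability at least $G_{-i}(b)$. The supremum of solver
$i$'s profit at price $v\ge0$ is therefore
\[
U_i(v)=\max_{b\ge0}\,(v-b)\,G_{-i}(b).
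\]
We call a maximizer \emph{optimal at $v$}. In equilibrium, an entrant almost
surely has interim profit $U_i(p_i)$, and $B_i$ is almost surely optimal at
$p_i$. The entry threshold, the entry probability and the expected number of
entrants are
\[
t_i=\Expect U_i(p_i)\le L,\qquad q_i=C_i(t_i),\qquad \kstar=\sum_i q_i.
\]

\paragraph{Monotonicity.}
We use the following standard fact.
\begin{itemize}
\item[(M)] If $b$ is optimal at $v$, $b'$ is optimal at $v'>v$, and $U_i(v')>0$,
then $b'\ge b$.
\end{itemize}
To see it, add the two optimality inequalities to get
$G_{-i}(b')\ge G_{-i}(b)$. If $b'<b$, these probabilities would be equal and
positive, and $b'$ would be strictly better than $b$ at $v$.

\subsection{The outsider}

We compare every solver with a fictitious \emph{outsider}, who bids against all
$n$ of them. Its profit at price $v$ is
\[
U(v)=\max_{b\ge0}\,(v-b)\,G(b).
\]
This function is convex, nondecreasing and $1$-Lipschitz, with $U(0)=0$ and
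$U\le U_i$. Fact (M) also holds for the outsider, with the same proof.

\begin{lemma}\label{lem:outsider}
For every $i$, we have $t_i/2\le \Expect U(p_i)\le t_i$.
\end{lemma}
\begin{proof}
The upper bound follows from $U\le U_i$. For the lower bound, suppose $t_i>0$, so
that $q_i>0$. Let $(p,b)$ and $(p',b')$ be independent copies of $(p_i,B_i)$
conditional on entry. Then
\[
U(p)\ge (p-b)G_{-i}(b)G_i(b)=U_i(p)G_i(b)\ge U_i(p)\Pr(b'\le b\mid b).
\]
By (M), if one copy has strictly larger profit, then it has a weakly larger bid.
Taking expectations and symmetrizing,
\[
2\Expect U(p)\ge \Expect\big[U_i(p)\ones\{b'\le b\}+U_i(p')\ones\{b\le b'\}\big]
\ge \Expect\max\{U_i(p),U_i(p')\}\ge t_i. \qedhere
\]
\end{proof}

\section{An optimization approach to entry}\label{sec:opt}

We do not attempt to solve for the equilibrium bids. We instead show that the
thresholds $t_i$ are almost dual optimal for a planner's problem.

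\subsection{The entry problem}

For $z\in[0,\infty)^n$, define
\[
\Lambda_z(x)=\sum_i z_i\Fb_i(x),\qquad
P(z)=\int_0^\infty\big(1-e^{-\Lambda_z(x)}\big)\,dx.
\]
The concave function $P$ is the expected best price when each solver $i$ is
replaced by a Poisson number of copies with mean $z_i$. A Poisson relaxation of
this kind is used for bidder selection in~\cite{GXZ23}. Admitting solver $i$ with
probability $z_i$ has expected cost at least
$\Phi_i(z_i)=\int_0^{z_i}C_i^{-1}(u)\,du$, which is strictly convex because $C_i$
is continuous. The \emph{entry problem} is
\begin{equation}\label{eq:program}
\begin{aligned}
&\text{maximize} && P(z)-\sum_i\Phi_i(z_i)\\
&\text{subject to} && z\in[0,1]^n.
\end{aligned}
\end{equation}

\paragraph{Optimality conditions.}
The objective is upper semicontinuous and strictly concave on its domain, so
there is a unique solution $\hat q$. With $\hat\Lambda=\Lambda_{\hat q}$, it is
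characterized by
\begin{equation}\label{eq:kkt}
\hat q_i=C_i(\hat t_i),\qquad
\hat t_i=\partial_iP(\hat q)=\int_0^\infty \Fb_i(x)\,e^{-\hat\Lambda(x)}\,dx.
\end{equation}
The predicted market size is $\hat k=\sum_i\hat q_i$, and the predicted gain for
the user is $\hat B=P(\hat q)-\ip{\hat t}{\hat q}$. We write $\|\cdot\|$ for the
Euclidean norm, and set
\[
T=\sum_i\hat q_i^3.
\]

\begin{theorem}\label{thm:main}
For every $L\ge 1$ there is a constant $K$ such that every equilibrium of every
market satisfying {\rm(A)} has
\[
\|q-\hat q\|^2+\|t-\hat t\|^2\le KT,
\qquad
|\Expect B-\hat B|\le K\|\hat q\|\sqrt T.
\]
Conversely, there is a constant $c>0$ such that, for all large $n$, some market
with $L=1$ and $\max_i\hat q_i\le 2/n$ has an equilibrium, and all of its
equilibria have $\|q-\hat q\|^2\ge cT$.
\end{theorem}

\paragraph{Interpretation.}
Since $T\le\|\hat q\|^2\max_i\hat q_i$, the relative error
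$\|q-\hat q\|/\|\hat q\|$ is at most $(K\max_i\hat q_i)^{1/2}$. So if the entry
problem makes no single solver likely to enter, then all equilibria are close to
its solution. This condition can be checked from the primitives alone. For the
number of entrants, Cauchy--Schwarz gives
\begin{equation}\label{eq:count}
|\kstar-\hat k|\le\sqrt{KnT}.
\end{equation}
We prove the upper bounds in the next two subsections and the converse in
Appendix~\ref{app:tight}. We have not tried to optimize $K$, which our proof
makes exponential in a power of $L$.

\subsection{Approximate duality}

The first step lets the outsider bid each quantile of $B$ and weights the
quantile $u$ by $1/u$. Such weights are familiar from price of anarchy
arguments~\cite{ST13}, and independence was used to sharpen those arguments
in~\cite{HTW18}.

\begin{lemma}\label{lem:dual}
For every $z\in[0,\infty)^n$, we have $P(z)\le \Expect B+\ip tz$.
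\end{lemma}
\begin{proof}
The function $e^{-\Lambda_z}$ is a CDF on $[0,\infty)$ with mean $P(z)$. Let
$\zeta$ be its quantile function, and let $\beta$ be that of $B$. Since
$G(\beta(u))\ge u$ and $U\ge0$, we have
$U(\zeta(u))\ge u(\zeta(u)-\beta(u))$. Also, $\zeta(u)>x$ exactly when
$u>e^{-\Lambda_z(x)}$. Hence
\begin{align*}
P(z)-\Expect B
&\le\int_0^1 U(\zeta(u))\,\frac{du}{u}
=\int_0^\infty U'(x)\int_{e^{-\Lambda_z(x)}}^1\frac{du}{u}\,dx\\
&=\int_0^\infty U'(x)\Lambda_z(x)\,dx
=\sum_i z_i\Expect U(p_i)\le\ip tz. \qedhere
\end{align*}
\end{proof}

\paragraph{The duality gap.}
The user's gain and the solvers' gross profits add up to the winner's price,
which is at most the best price among the entrants. Therefore
\begin{equation}\label{eq:account}
\Expect B+\ip tq\le\int_0^\infty\Big(1-\prod_i(1-q_i\Fb_i)\Big)dx=P(q)+\Delta,
\end{equation}
where
\[
\Delta=\int_0^\infty\Big(e^{-\Lambda_q}-\prod_i(1-q_i\Fb_i)\Big)dx
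\]
is finite and nonnegative. Combining this with Lemma~\ref{lem:dual} gives
\begin{equation}\label{eq:super}
P(z)\le P(q)+\ip t{z-q}+\Delta\qquad\text{for all } z\in[0,\infty)^n.
\end{equation}
In other words, $t$ is a supergradient of $P$ at $q$, up to the error $\Delta$.

\begin{lemma}\label{lem:gap}
We have $\ip{t-\hat t}{q-\hat q}\le\Delta\le\sum_i q_i^2(2t_i+Lq_i)$.
\end{lemma}
\begin{proof}
For the first inequality, add~\eqref{eq:super} at $z=\hat q$ to the concavity
bound $P(q)\le P(\hat q)+\ip{\hat t}{q-\hat q}$.

For the second, fix $x$ and put $\lambda_i=q_i\Fb_i(x)$,
$\Lambda=\sum_i\lambda_i$ and $\sigma=\sum_i\lambda_i^2$. Since
$(1-\lambda_i)e^{\lambda_i}\ge1-\lambda_i^2$ and
$\prod_i(1-\lambda_i^2)\ge1-\sigma$,
\begin{equation}\label{eq:poisson}
e^{-\Lambda}-\prod_i(1-\lambda_i)\le\sigma e^{-\Lambda}.
\end{equation}
We have $\sigma\le\frac12(1-e^{-2\sigma})+\sigma^2$, and
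$\sigma^2\le\Lambda\sum_i\lambda_i^3$ by Cauchy--Schwarz. Take
$z_i=q_i+2q_i^2$, so that $\Lambda_z(x)\ge\Lambda+2\sigma$. Using
$\Lambda e^{-\Lambda}\le\frac12$, we obtain
\[
\sigma e^{-\Lambda}\le\tfrac12\big(e^{-\Lambda}-e^{-\Lambda_z(x)}\big)
+\tfrac12\sum_i q_i^3\Fb_i(x).
\]
Integrating, and then applying~\eqref{eq:super} at this $z$,
\[
2\Delta\le P(z)-P(q)+L\sum_i q_i^3\le 2\sum_i q_i^2t_i+\Delta+L\sum_i q_i^3.
\qedhere
\]
\end{proof}

\subsection{Ruling out entrenched solvers}

Lemma~\ref{lem:gap} bounds the gap in terms of the equilibrium itself. It leaves
open that a solver who is negligible in the entry problem could, in some
equilibrium, enter often and earn a large profit by deterring its rivals. The
next lemma excludes this.

\begin{lemma}\label{lem:entrench}
For every $i$ and every $A>1$,
\[
t_i\le\frac{2L^2}{\sqrt{A-1}}+2e^A\,\hat t_i.
\]
\end{lemma}
\begin{proof}
Consider any $x>0$ with $\hat\Lambda(x)>A$, and put $w=U(x)/x\in[0,1]$. By
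convexity, $U(v)\ge wv$ for $v\ge x$. An entrant with price $v>x$ thus has
interim profit at least $wv$, and so wins with probability at least $w$. There is
at most one winner, which gives
\begin{equation}\label{eq:onewinner}
w\Lambda_q(x)\le1.
\end{equation}

We now bound $\Lambda_q(x)$ from below. Let $J$ be the set of solvers $j$ with
$\int_0^x\Fb_je^{-\hat\Lambda}\le x\Fb_j(x)$. The others satisfy
\[
x\sum_{j\notin J}\hat q_j\Fb_j(x)\le\int_0^x\hat\Lambda e^{-\hat\Lambda}\le x,
\]
so $\sum_{j\in J}\hat q_j\Fb_j(x)\ge A-1$. For $j\in J$,
\[
\hat t_j\le x\Fb_j(x)+\int_x^\infty\Fb_j=\Expect\big[p_j\ones\{p_j>x\}\big],
\]
and hence $t_j\ge\Expect U(p_j)\ge w\hat t_j$. By~\eqref{eq:cost},
$q_j\ge w\hat q_j/L^2$. It follows that $\Lambda_q(x)\ge w(A-1)/L^2$, and
\eqref{eq:onewinner} gives $w\le L/\sqrt{A-1}$. Since $U$ is convex and
$1$-Lipschitz,
\begin{equation}\label{eq:Ubound}
U(v)\le\frac{Lv}{\sqrt{A-1}}+(v-x)^+\qquad\text{for all } v\ge0.
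\end{equation}

Let $x_A$ be the supremum of the points $x$ considered above, or $0$ if there are
none. It is finite, and~\eqref{eq:Ubound} holds with $x=x_A$. Beyond $x_A$ we have
$\hat\Lambda\le A$, so
$\Expect(p_i-x_A)^+=\int_{x_A}^\infty\Fb_i\le e^A\hat t_i$. Taking expectations
in~\eqref{eq:Ubound} and applying Lemma~\ref{lem:outsider} completes the proof.
\end{proof}

\paragraph{Proof of the entry bound.}
Put $\eta=1/(24L^3)$. By Lemma~\ref{lem:entrench} there is a
$\delta\in(0,\eta]$, depending only on $L$, such that $\hat t_i\le\delta$ implies
$t_i\le\eta$. Call solver $i$ \emph{small} if $\hat t_i\le\delta$, and
\emph{large} otherwise. A large solver has $\hat q_i\ge\delta/L$, so the number
$N$ of large solvers is at most $(L/\delta)^3T$.

Write $d_i=q_i-\hat q_i$. For a small solver, $t_i$ and $\hat t_i$ both lie in
$[0,\eta]$, where the cost density is between $1/L$ and $L$. This gives
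\[
d_i(t_i-\hat t_i)\ge d_i^2/L,\qquad |t_i-\hat t_i|\le L|d_i|,\qquad
t_i\le Lq_i,\qquad |d_i|\le L\eta,
\]
and therefore
\[
q_i^2(2t_i+Lq_i)\le3Lq_i^3\le12L\big(\hat q_i^3+|d_i|^3\big)
\le12L\hat q_i^3+\frac{d_i^2}{2L}.
\]
For a large solver, $d_i(t_i-\hat t_i)\ge0$ and $q_i^2(2t_i+Lq_i)\le3L$. If $S$ is
the sum of $d_i^2$ over the small solvers, Lemma~\ref{lem:gap} now yields
\[
\frac SL\le\Delta\le12LT+3LN+\frac S{2L}.
\]
So $S$ and $\Delta$ are both at most a constant times $T$. The first bound of
Theorem~\ref{thm:main} follows from
\[
\|q-\hat q\|^2+\|t-\hat t\|^2\le(1+L^2)(S+N).
\]

\paragraph{Proof of the bound on the user's gain.}
Lemma~\ref{lem:dual} at $z=\hat q$ gives
$\Expect B\ge\hat B-\ip{t-\hat t}{\hat q}$. In the other direction,
\eqref{eq:account}, the concavity of $P$, and $\ip{t-\hat t}{q-\hat q}\ge0$ give
\[
\Expect B\le\hat B+\Delta-\ip{t-\hat t}{q}\le\hat B+\Delta-\ip{t-\hat t}{\hat q}.
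\]
Thus $|\Expect B-\hat B|\le\Delta+\|\hat q\|\,\|t-\hat t\|$. Since
$T\le\|\hat q\|\sqrt T$, the second bound follows after enlarging $K$. \qed

\subsection{Market size}\label{sec:size}

We first return to identical solvers. Fix a price distribution $F$ with mean
$\mu\in(0,\infty)$. Fix also a continuous cost distribution $C$ with $C(0)=0$
whose density is continuous at zero, with value $\gamma\in(0,\infty)$ there. Then
(A) holds for some $L$. Define
\[
s(k)=\int_0^\infty\Fb\,e^{-k\Fb}\,dx,\qquad
R(u)=\int_0^\infty\Fb\,\ones\{\Fb\le u\}\,dx.
\]
The quantity $R(u)$ is the expected excess of a price over its $(1-u)$-quantile.
We say that $F$ has \emph{tail index} $\xi<1$ if $R$ is regularly varying at zero
with index $1-\xi$, meaning that $R(au)/R(u)\to a^{1-\xi}$ as $u\to0$ for each
$a>0$. In the examples below, $\xi$ is the usual extreme value index.

\begin{corollary}\label{cor:iid}
For these identical solvers, $\hat k$ is the solution of
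$\hat k=nC(s(\hat k))$. For any choice of equilibria, as $n\to\infty$:
\begin{enumerate}
\item We have $\kstar=\hat k\big(1+O((\hat k/n)^{1/2})\big)$, and
$(1-o(1))\log n\le\kstar=o(n)$.
\item For $\xi<1$, the sequence $\kstar$ is regularly varying with index
$1/(2-\xi)$ if and only if $F$ has tail index $\xi$.
\item If $R(u)\sim ru^{1-\xi}$ as $u\to0$, with $r>0$ and $\xi<1$, then
$\kstar\sim\big(\gamma r\,\Gamma(2-\xi)\,n\big)^{1/(2-\xi)}$.
\end{enumerate}
\end{corollary}
\begin{proof}
The unique solution of~\eqref{eq:program} is symmetric, so $\hat q_i=\hat k/n$
and~\eqref{eq:kkt} reads $\hat k=nC(s(\hat k))$. The function $s$ is positive and
decreases to zero. Hence $\hat k\to\infty$, $\hat k/n\to0$, and
$\hat k\sim\gamma n\,s(\hat k)$. Claim 1 follows from~\eqref{eq:count} with
$T=\hat k^3/n^2$, together with $s(k)\ge\mu e^{-k}$.

Next, $s(k)=\int e^{-ku}\,dR(u)$. By Karamata's Tauberian
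theorem~\cite[\S1.7]{BGT87}, $R$ is regularly varying at zero with index $a>0$ if
and only if $s$ is regularly varying at infinity with index $-a$, and then
$s(k)\sim\Gamma(1+a)R(1/k)$. This gives claim 3.

For claim 2, the function $\phi(k)=k/s(k)$ is continuous and increasing, and
$\phi(\hat k)\sim\gamma n$. By monotonicity, if either of the sequences $\hat k$
and $\phi^{-1}(\gamma n)$ is regularly varying, then the two are asymptotically
equal. Finally, $\phi^{-1}$ is regularly varying with index $1/(2-\xi)$ exactly
when $\phi$ is regularly varying with index $2-\xi$~\cite[\S1.5]{BGT87}. The
latter says that $s$ has index $\xi-1$.
\end{proof}

\paragraph{Exponential and uniform prices.}
For exponential prices with rate $\lambda$, we have $R(u)=u/\lambda$, so
$\kstar\sim(\gamma n/\lambda)^{1/2}$. For uniform prices on $[0,1]$, we have
$R(u)=u^2/2$, so $\kstar\sim(\gamma n)^{1/3}$.

\paragraph{Pareto and deterministic prices.}
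If $\Fb(x)=(1+x)^{-a}$ with $a>1$, then $R(u)=u^{1-1/a}/(a-1)$ and
$\kstar=\Theta(n^{a/(2a-1)})$. These exponents fill the interval between $1/2$ and
$1$. By claim 1, the full entry found in~\cite{CKPD24} requires an infinite mean.
At the other extreme, a deterministic price has $s(k)=\mu e^{-k}$ and
$\kstar\sim\log n$.

\paragraph{Classes of solvers.}
Suppose there is a fixed finite list of pairs $(F_i,C_i)$ satisfying (A), each
shared by at least $\theta n$ solvers for a fixed $\theta>0$. Then
$\hat q_i\le\hat k/(\theta n)$, and~\eqref{eq:count} gives
\[
|\kstar-\hat k|\le\theta^{-1}\hat k\,(K\hat k/n)^{1/2}.
\]
If $s_i$ is the function $s$ for $F_i$, then
$\hat q_i\le L\,s_i(\theta n\hat q_i)$, which forces $\hat q_i\to0$. So
$\hat k=o(n)$, and again $\kstar\sim\hat k$ in every equilibrium.

\paragraph{Handicapped solvers.}
Now let all solvers differ. Fix $\varepsilon\in(0,1]$, and let solver $i$ draw a
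uniform price on $[0,1]$ and lose a handicap $h_i=\varepsilon i/n$, for example a
trading fee. Thus $\Fb_i(x)=(1-h_i-x)^+$.

\begin{corollary}\label{cor:handicap}
With these prices, and any cost distributions satisfying {\rm(A)} for a fixed
$L$, every equilibrium has $\kstar=\Theta(n^{1/4})$. The implied constants depend
only on $\varepsilon$ and $L$.
\end{corollary}
\begin{proof}
For $y\in[0,1]$, put $g(y)=\hat\Lambda(1-y)=\sum_i\hat q_i(y-h_i)^+$. This
function is convex, $g(0)=0$, and
$\hat t_i=\int_0^1(y-h_i)^+e^{-g(y)}dy$. If $g(1)\le1$, then
$\hat t_i\ge1/(8e)$ for all $i\le n/2$, which makes $g(1)=\Omega(n)$. So for large
$n$ there is a $w\in(0,1)$ with $g(w)=1$.

We have $g\le1$ on $[0,w]$, and convexity gives $g(y)\ge y/w-1$ everywhere. Hence
\[
\hat t_i\le e\,w^2e^{-h_i/w}\quad\text{for all } i,\qquad
\hat t_i\ge\frac{w^2}{8e}\quad\text{if } h_i\le w/2.
\]
By~\eqref{eq:cost} and $\sum_ie^{-h_i/w}\le nw/\varepsilon$, we get
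$\hat k=O(nw^3)$ and $T=O(nw^7)$. Since $1=g(w)\le w\hat k=O(nw^4)$, we have
$w=\Omega(n^{-1/4})$. Then $\Omega(nw)$ solvers have $h_i\le w/2$, and each adds
$\Omega(w^3)$ to $g(w)$. This gives $w=O(n^{-1/4})$. Therefore
$\hat k=\Theta(n^{1/4})$ and $T=O(n^{-3/4})$, and~\eqref{eq:count} yields
$|\kstar-\hat k|=O(n^{1/8})$.
\end{proof}

\paragraph{Discussion.}
In the last example, entry comes mainly from solvers whose handicap is of order
$n^{-1/4}$. They form a vanishing share of the pool, however small the fixed
spread $\varepsilon$ is. A model with identical solvers can therefore overstate
participation by a power of $n$.

\section{Model extension: costly effort}\label{sec:effort}

We now let the identical solvers of \S\ref{sec:size} anticipate the effort stage
of~\cite[\S2.3]{CKPD24}. After entry, the set of entrants is announced. If there
are $k$ of them, each privately chooses an effort $e\ge0$ at cost $k^\rho e^2/2$,
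draws a price from the CDF $F^e$, and bids. The parameter $\rho\ge0$ measures
congestion. We consider equilibria in which play after every entry outcome is an
equilibrium of the continuation game.

We assume that $\ell=-\log F$ is integrable on $(0,\infty)$, and that
$R(u)\sim ru^{1-\xi}$ with $r>0$ and $\xi<1$. The exponential, uniform and Pareto
examples of \S\ref{sec:size} all qualify.

\paragraph{Equilibrium effort.}
If total effort is $y$, the expected best price and its derivative are
\[
M(y)=\int_0^\infty(1-F^y)\,dx,\qquad m(y)=\int_0^\infty\ell\,F^y\,dx.
\]
The function $m$ is positive, continuous and decreasing on $[0,\infty)$. Let
$y_k$ be the solution of $y/m(y)=k^{1-\rho}$. Appendix~\ref{app:effort} shows
that, in every continuation equilibrium with $k$ entrants, each one exerts effort
$e=y_k/k$ and earns
\begin{equation}\label{eq:pi}
\pi(k)=M(y_k)-M(y_k-e)-k^\rho e^2/2.
\end{equation}
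This is the symmetric outcome studied in~\cite{Tan92,CKPD24}. The appendix is
needed only to exclude other equilibria.

\begin{theorem}\label{thm:effort}
Under the assumptions of this section, every sequence of equilibria has
$\kstar\sim(\gamma Dn)^{1/(1+\nu)}$, where
\[
(\nu,D)=
\begin{cases}
\Big(1-\dfrac{\xi(1-\rho)}{2-\xi},\ \tfrac12\big(r\,\Gamma(2-\xi)\big)^{2/(2-\xi)}\Big)
& \text{if } \rho<1,\\[2mm]
\big(1,\ \tfrac12y_1^2\big) & \text{if } \rho=1,\\[1mm]
\big(\rho,\ \tfrac12m(0)^2\big) & \text{if } \rho>1.
\end{cases}
\]
\end{theorem}
\begin{proof}
The function $m$ is the Laplace--Stieltjes transform of
$u\mapsto\int\ell\,\ones\{\ell\le u\}\,dx$. Since $\ell\sim\Fb$ as $\Fb\to0$, this
map is asymptotic to $ru^{1-\xi}$ at zero. Karamata's theorem gives
$m(y)\sim r\,\Gamma(2-\xi)\,y^{\xi-1}$ as $y\to\infty$. Consequently
\[
y_k\sim\big(r\,\Gamma(2-\xi)\,k^{1-\rho}\big)^{1/(2-\xi)},\qquad
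y_k=y_1,\qquad y_k\sim m(0)\,k^{1-\rho}
\]
in the three cases, respectively.

By concavity, $M(y_k)-M(y_k-e)$ lies between $e\,m(y_k)$ and $e\,m(y_k-e)$. The
lower bound equals $k^\rho e^2$, and the ratio of the bounds tends to $1$ in all
three cases. So $\pi(k)>0$ for all $k$, and
\[
\pi(k)\sim\tfrac12k^{\rho-2}y_k^2\sim Dk^{-\nu}.
\]
In each case $\nu>0$, so $\pi$ is bounded.

Solver $i$'s entry threshold is $t_i=\Expect\pi(1+N_i)$, where the number $N_i$ of
rival entrants is a sum of independent indicators with mean in
$[\kstar-1,\kstar]$. If $\kstar$ were bounded along a subsequence, Markov's
inequality would bound all thresholds away from zero, forcing
$\kstar=\Omega(n)$. Hence $\kstar\to\infty$. By the Chernoff bound, any fixed
relative deviation of $N_i$ from its mean has probability exponentially small in
$\kstar$. Thus $t_i\sim D(\kstar)^{-\nu}$ uniformly in $i$, and
$\kstar=\sum_iC(t_i)\sim\gamma Dn(\kstar)^{-\nu}$.
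\end{proof}

\paragraph{Entry as a function of congestion.}
For uniform prices, the entry exponent is $3/(7-\rho)$ when $\rho\le1$ and
$1/(1+\rho)$ when $\rho\ge1$. It rises from $3/7$ to $1/2$ and then falls to
zero. Mild congestion attracts solvers because it restrains the effort that would
otherwise push all prices toward the top of the support. For exponential prices,
the exponent equals $1/2$ throughout $\rho\le1$.

When $\rho>1$, the number of entrants tends to infinity in probability, while the
user's expected gain with $k$ entrants is at most $M(y_k)\to0$. Free entry then
drives the user's gain to zero, in line with the argument for restricting entry
in~\cite{CKPD24}.

\section{Conclusion}

Under assumption (A), entry into a Dutch auction with unequal solvers is
predicted by a convex problem, with an error bound that holds in every
equilibrium and is tight up to a constant. This extends the entry rates
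of~\cite{CKPD24} to all price distributions with positive finite mean and to
heterogeneous pools. It also shows that the rates depend on differences between
solvers as well as on the tail of the price distribution.

Our bound is informative when predicted entry probabilities are small, so it says
little about a market with a few dominant firms. It gives the total number of
entrants to first order when $nT=o(\hat k^2)$, which we verified in each
application but do not claim in general. Correlated prices, and effort by
heterogeneous solvers, remain open.

\begin{thebibliography}{CKPD24}

\bibitem[BGT87]{BGT87} N.~H. Bingham, C.~M. Goldie, and J.~L. Teugels.
\emph{Regular Variation}. Cambridge University Press, 1987.

\bibitem[BJ02]{BJ02} V.~Bali and M.~O. Jackson. Asymptotic revenue equivalence in
auctions. \emph{Journal of Economic Theory}, 106, 2002.

\bibitem[BW23]{BW23} F.~A. Bugni and Y.~Wang. Inference in auctions with many
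bidders using transaction prices. arXiv:2311.09972, 2023.

\bibitem[CH13]{CH13} S.~Chawla and J.~D. Hartline. Auctions with unique
equilibria. In \emph{ACM Conference on Electronic Commerce}, 2013.

\bibitem[CKPD24]{CKPD24} T.~Chitra, K.~Kulkarni, M.~Pai, and T.~Diamandis. An
analysis of intent-based markets. arXiv:2403.02525, 2024.

\bibitem[EPW23]{EPW23} J.-A. Esp\'in-S\'anchez, \'A.~Parra, and Y.~Wang.
Equilibrium uniqueness in entry games with private information. \emph{RAND
Journal of Economics}, 2023.

\bibitem[FGG18]{FGG18} G.~Fibich, A.~Gavious, and N.~Gavish. Revenue equivalence
of large asymmetric auctions. \emph{SIAM Journal on Applied Mathematics}, 2018.

\bibitem[GLL+16]{GLL16} X.~Gabaix, D.~Laibson, D.~Li, H.~Li, S.~Resnick, and
C.~G. de Vries. The impact of competition on prices with numerous firms.
\emph{Journal of Economic Theory}, 165:1--24, 2016.

\bibitem[GXZ23]{GXZ23} N.~Gravin, Y.~E. Xu, and R.~Zhou. Bidder selection problem
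in position auctions: a fast and simple algorithm via Poisson approximation.
arXiv:2306.10648, 2023.

\bibitem[HSV26]{HSV26} J.~Hartline, A.~Shah, and M.~vonAllmen. Robust analysis of
first-price auctions with large supply. arXiv:2611.10294, 2026.

\bibitem[HTW18]{HTW18} D.~Hoy, S.~Taggart, and Z.~Wang. A tighter welfare
guarantee for first-price auctions. In \emph{ACM Symposium on Theory of
Computing}, 2018.

\bibitem[Leb99]{Leb99} B.~Lebrun. First price auctions in the asymmetric $N$
bidder case. \emph{International Economic Review}, 40, 1999.

\bibitem[LS94]{LS94} D.~Levin and J.~L. Smith. Equilibrium in auctions with
entry. \emph{American Economic Review}, 84(3):585--599, 1994.

\bibitem[MR00]{MR00} E.~Maskin and J.~Riley. Asymmetric auctions. \emph{Review of
Economic Studies}, 67, 2000.

\bibitem[MW11]{MW11} D.~Moreno and J.~Wooders. Auctions with heterogeneous entry
costs. \emph{RAND Journal of Economics}, 42(2):313--336, 2011.

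\bibitem[QK26]{QK26} D.~Quint and F.~Kojima. Symmetric equilibrium in pre-auction
investment. Working paper UTMD-070, University of Tokyo, revised 2026.

\bibitem[Ren99]{Ren99} P.~J. Reny. On the existence of pure and mixed strategy
Nash equilibria in discontinuous games. \emph{Econometrica}, 67(5):1029--1056,
1999.

\bibitem[ST13]{ST13} V.~Syrgkanis and \'E.~Tardos. Composable and efficient
mechanisms. In \emph{ACM Symposium on Theory of Computing}, 2013.

\bibitem[Tan92]{Tan92} G.~Tan. Entry and R\&D in procurement contracting.
\emph{Journal of Economic Theory}, 58, 1992.

\bibitem[YCS25]{YCS25} Y.~Yuminaga, D.~Chen, and D.~Sui. Execution welfare across
solver-based DEXes. arXiv:2503.00738, 2025.

\bibitem[Zha26]{Zha26} R.~Zhang. Incentives and market structure in intent-based
exchanges: evidence from a solver-reward reform. arXiv:2607.21955, 2026.

\end{thebibliography}

\appendix

\section{Existence of equilibrium}\label{app:existence}

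We use Reny's theorem~\cite[Theorem 3.1]{Ren99}. It states that a game has a pure
equilibrium if its strategy sets are nonempty compact convex subsets of
topological vector spaces, its payoffs are bounded and quasiconcave in the
player's own strategy, and it is \emph{better-reply secure}. The last condition
means the following. Whenever $(x,u^\circ)$ is in the closure of the graph of the
payoff function and $x$ is not an equilibrium, some player $i$ has a strategy
that secures a fixed payoff above $u_i^\circ$ against all profiles near $x_{-i}$.

\paragraph{Solvers who are sometimes absent.}
Assume (A) and $C_i(\mu_i)<1$ for all $i$. A strategy for $i$ consists of an entry
probability $z_i\in[0,C_i(\mu_i)]$ and a measure on
$\{(p,b):p>0,\ 0\le b\le p\}$ whose price marginal is $z_i$ times the restriction
of $F_i$ to $(0,\infty)$. The solver enters at its lowest costs and abstains at
price zero. These restrictions do not lower the supremum of its payoff. The
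strategy set is convex, and it is weakly compact by tightness. The payoff $u_i$ is
the expected auction profit minus $\Phi_i(z_i)$, which is bounded and concave in
the solver's own strategy.

Let $\bar u_i\ge u_i$ be the payoff if $i$ wins all ties, and let $V_i(x)$ be its
supremum over $i$'s strategies against $x_{-i}$. Let $\Psi$ be the expectation of
the largest margin $p_j-b_j$ among the highest bidders, minus
$\sum_j\Phi_j(z_j)$. Then $\sum_iu_i\le\Psi\le\sum_i\bar u_i$. Both $\bar u_i$ and
$\Psi$ are upper semicontinuous, because their integrands are upper
semicontinuous and dominated by the uniformly integrable sum of prices.

Solver $i$ can secure any payoff below $V_i(x)$. It takes a nearly optimal
strategy for $\bar u_i$ and raises each bid $b$ to $b+\varepsilon(p-b)$. This
works because the probability that all rival bids are strictly below a given bid
is lower semicontinuous in the rivals' strategies.

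Now let $(x,u^\circ)$ be in the closure of the graph, and suppose that no solver
can secure more than $u_i^\circ$. Then
$V_i(x)\le u_i^\circ\le\bar u_i(x)\le V_i(x)$, so $x_i$ maximizes
$\bar u_i(\cdot,x_{-i})$. All rivals are absent with positive probability, so the
margins under $x_i$ are almost surely positive. Also
$\sum_i\bar u_i(x)=\sum_iu_i^\circ\le\Psi(x)$, so ties for the highest bid have
probability zero. Hence $u_i(x)=V_i(x)$ for all $i$, and $x$ is an equilibrium.
The game is therefore better-reply secure.

\paragraph{Large markets.}
Under (A) alone, replace each $C_i$ by a continuous CDF that agrees with it on
$[0,1/(2L)]$ and is everywhere below $1$. The new market satisfies (A) with
constant $2L$, and it has an equilibrium. Suppose that $\max_i\hat t_i$ is
sufficiently small in terms of $L$. Then the solution of~\eqref{eq:kkt} is
unchanged, and Lemma~\ref{lem:entrench} puts all equilibrium thresholds below
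$1/(2L)$. The same thresholds and bids are thus an equilibrium of the original
market. Every example in \S\ref{sec:size} has $\max_i\hat t_i\to0$.

\section{Tightness of the entry bound}\label{app:tight}

Let costs be uniform on $[0,1]$, and let solver $i$ have the deterministic price
$v_i=(n+i)/n^2$. For large $n$, assumption (A) holds with $L=1$, and an
equilibrium exists by Appendix~\ref{app:existence}. We have $q=t$ and
$\hat q=\nabla P(\hat q)$, and all entries of both are at most $2/n$. In
particular $T\le8/n^2$, so it suffices to show that $\|q-\hat q\|=\Omega(1/n)$ in
every equilibrium.

Put $H_j=\prod_{i>j}(1-q_i)$ for $0\le j\le n$. For large $n$ we have
$H_j\ge H_0\ge1/10$. Bidding zero gives $U(v_i)\ge v_iH_0$, so
$q_i=t_i\ge1/(10n)$.

\paragraph{Highest bids.}
Let $\beta_i$ be the top of the support of $B_i$, and put $g_i=G(\beta_i)$.
Letting optimal bids increase to $\beta_i$, and using $G_i(\beta_i)=1$, we find
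\[
t_i\le(v_i-\beta_i)g_i\le U(v_i)\le t_i.
\]
So $U(v_i)=t_i$, and $\beta_i$ is optimal for the outsider at $v_i$. By (M), both
$\beta_i$ and $g_i$ are nondecreasing in $i$. For $i>j$, optimality gives
\begin{equation}\label{eq:slopes}
(v_i-v_j)g_j\le t_i-t_j\le(v_i-v_j)g_i.
\end{equation}
Solver $i$ cannot gain by bidding $\beta_j$, so
$(v_i-\beta_j)g_j\le t_iG_i(\beta_j)$. The left side equals $t_j+(v_i-v_j)g_j$.
Combining this with~\eqref{eq:slopes},
\begin{equation}\label{eq:Gi}
G_i(\beta_j)\ge1-\frac{(v_i-v_j)(g_i-g_j)}{t_i}
\ge1-\frac{10(i-j)(g_i-g_j)}{n}.
\end{equation}

\paragraph{Excess profits.}
We have $G_i(\beta_j)=1$ for $i\le j$, and always $G_i(\beta_j)\ge1-q_i$. Hence
$g_j\ge H_j$ for every $j$. We improve this for many $j$.

Let $m=\lfloor\sqrt n/50\rfloor$. Since $\sum_{j\le n-m}(g_{j+m}-g_j)\le m$, at
most $n/8$ indices have $g_{j+m}-g_j>8m/n$. So at least $n/4$ indices $j<n/2$
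have $g_{j+m}-g_j\le8m/n$. For such a $j$ and for $j<i\le j+m$,
inequality~\eqref{eq:Gi} gives $G_i(\beta_j)\ge1-80m^2/n^2\ge1-q_i/2$. These
indices therefore satisfy
\[
g_j\ge H_j\Big(1+\frac1{20n}\Big)^m\ge H_j+\frac m{200n}.
\]
Summing the left inequality in~\eqref{eq:slopes} over consecutive indices, we
obtain, for every $i\ge n/2$,
\[
q_i\ge v_1H_0+\sum_{1\le j<i}\frac{H_j}{n^2}+\frac m{800n^2}
=\int_0^{v_i}\prod_l(1-q_l\Fb_l)\,dx+\frac m{800n^2}.
\]
By~\eqref{eq:poisson}, the integral is at least
$\partial_iP(q)-v_i\sum_lq_l^2\ge\partial_iP(q)-8/n^2$. So
$q_i-\partial_iP(q)=\Omega(n^{-3/2})$ for all $i\ge n/2$, and
$\|q-\nabla P(q)\|=\Omega(1/n)$.

Finally,
\[
|\partial_iP(q)-\partial_iP(\hat q)|\le v_i\sum_l|q_l-\hat q_l|
\le\frac{2\|q-\hat q\|}{\sqrt n}.
\]
Since $\hat q=\nabla P(\hat q)$, this gives
$\|q-\nabla P(q)\|\le3\|q-\hat q\|$, which completes the proof of
Theorem~\ref{thm:main}.

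\section{The effort stage}\label{app:effort}

We prove~\eqref{eq:pi}. The argument adapts the comparison of weak and strong
bidders in~\cite{Leb99,MR00} and the symmetry argument of~\cite{CH13} to prices
that may have atoms or unbounded support.

Fix a continuation equilibrium with $k$ entrants, define $G_i$, $U_i$ and $U$ as
in \S\ref{sec:model}, and write $x_i=U_i'$. Effort $e$ yields the payoff
$\int x_i(1-F^e)-k^\rho e^2/2$, which is strictly concave in $e$. So each solver
chooses a deterministic effort $e_i$. With $H_i=F^{e_i}$, the first order
condition is
\begin{equation}\label{eq:foc}
k^\rho e_i=\int_0^\infty x_iH_i\,\ell\,dv.
\end{equation}
It holds with equality even if $e_i=0$, because the right side is nonnegative.

Since $\ell$ is integrable, $F>0$ on $(0,\infty)$. It follows that $U_i(v)>0$ for
all $v>0$. Otherwise $B\ge v$ almost surely, and the winner would make a loss on
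the positive probability event that all prices are below $v$.

\paragraph{Comparing two solvers.}
Call $v>0$ \emph{regular} if every $U_i$ is differentiable at $v$. At such a
point, an optimal bid $b_i$ satisfies $x_i=G_{-i}(b_i)$ and $U_i=(v-b_i)x_i$. By
(M), $G_i(b_i)\ge H_i(v)$, and $G_i(b)\le H_i(v)$ for $b<b_i$. We claim that, at
regular points,
\begin{equation}\label{eq:compare}
U_iH_i>U_jH_j\quad\Longrightarrow\quad x_iH_i>x_jH_j.
\end{equation}
Indeed, $b_i<b_j$ would give
\[
U_j\ge(v-b_i)G_{-j}(b_i)=U_i\,\frac{G_i(b_i)}{G_j(b_i)}\ge U_i\,\frac{H_i}{H_j}.
\]
So the hypothesis forces $b_i\ge b_j$, and the conclusion follows from
$(v-b_i)x_iH_i>(v-b_j)x_jH_j$.

\paragraph{Efforts are equal.}
Suppose $e_i\ge e_j$. The ratio $h=H_j/H_i$ is nonincreasing and at least $1$. The
function $\psi=U_i-hU_j$ therefore satisfies
\[
\psi(v)-\psi(u)\ge\int_u^v(x_i-hx_j)\qquad\text{for } 0<u<v.
\]
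By~\eqref{eq:compare}, the integrand is nonnegative almost everywhere on
$\{\psi>0\}$. So if $\psi(v_0)>0$, then $\psi\ge\psi(v_0)$ on $[v_0,\infty)$. On
the other hand, $U_j\ge U\ge U_iH_i$ at regular points, which gives
$\psi(v)\le v(1-H_i(v))$. This tends to zero because $H_i$ has finite mean. Hence
$\psi\le0$ everywhere.

Where $\psi<0$, we have $x_i\le hx_j$ almost everywhere, by~\eqref{eq:compare}
with $i$ and $j$ exchanged. At almost every zero of $\psi$ we have $\psi'=0$, so
$x_i-hx_j=h'U_j\le0$. Thus $x_iH_i\le x_jH_j$ almost everywhere, and
\eqref{eq:foc} gives $e_i\le e_j$. All efforts therefore equal some $e$. Applying
$\psi\le0$ in both directions shows that all the functions $U_i$ coincide.

\paragraph{Profits.}
Let $k\ge2$. At a regular $v$, the optimal bid $b=v-U_i/x_i$ is common to all
solvers, and so is $G_i(b)=G(b)/x_i\ge F(v)^e$. If this inequality were strict,
every solver would bid exactly $b$ with positive probability at prices above $v$.
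Such a solver would lose a tie with positive probability and fall short of
$U_i(p_i)$, which is impossible in equilibrium. So $x_i=F^{(k-1)e}$ almost
everywhere, and this is also true for $k=1$.

Now~\eqref{eq:foc} reads $k^\rho e=m(ke)$, so $e=y_k/k$. The gross profit is
\[
\int_0^\infty F^{(k-1)e}(1-F^e)\,dv=M(y_k)-M(y_k-e),
\]
which proves~\eqref{eq:pi}.

Conversely, this effort together with the standard symmetric bidding strategy,
randomized at atoms, is a continuation equilibrium, by concavity of the payoff in
effort. A symmetric entry threshold then exists by the intermediate value
theorem, so the game of \S\ref{sec:effort} has an equilibrium for every $n$.

\end{document}
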